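# Fréchet Forests versus Kernel Smoothing: A Sharp Exponential Efficiency Gap for Data-Independent Partitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under second-order smoothness, Fréchet Mondrian forests attain the rate of local linear Fréchet regression away from the boundary. We determine how closely a forest can match that estimator when its partition is improved. Assume a uniform design on $[0,1]^p$, a compact doubling response space, a variance inequality and a twice differentiable conditional law, and let the sample size grow with $p$ fixed. At an interior point, a large rate-optimal forest built from a stationary random partition with mild moment conditions has, to first order, the excess prediction risk of local linear Fréchet regression with $\mathcal I$ times fewer observations. The factor $\mathcal I$ depends only on the partition. We prove that its infimum is $(32/27)^{p/2+o(p)}$, and we construct oblique trees that attain the infimum up to a polynomial factor. Among partitions into axis-parallel boxes, the randomly shifted grid is exactly optimal in every dimension. Every STIT tessellation has $\mathcal I\ge(e/2)^{p+o(p)}$, and the Mondrian process has base about $1.69$. In an explicit model, the lower bound extends to all forests with convex, mostly nonempty leaves chosen independently of the training sample.**

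***Index Terms*—Additive energy, asymptotic relative efficiency, Fréchet regression, Mondrian forest, random tessellation.**

## I. Introduction

Fréchet regression estimates the conditional mean of a response that takes values in a metric space. Its standard nonparametric estimator is local linear Fréchet regression (LFR), introduced in [1] and analyzed for finite samples in [2]. Fréchet random forests [3], [4] are an alternative, motivated in part by the difficulties of kernel smoothing with many predictors. Recently, Qiu, Yao and Yu [5] extended the Euclidean theory of [6] to this setting. They showed that a Fréchet Mondrian forest with enough trees attains the rate $n^{-4/(p+4)}$ away from the boundary, and gave examples in which a single tree is slower than a forest. They also proposed the oblique STIT (stable under iteration) tessellations of [7] as a next step.

Rates cannot tell us whether such forests improve on LFR, or whether oblique splits help, because these methods share the same exponent. The simulations of [5] do not decide the matter either. For $p=2$, the forest and LFR each win one comparison, and for $p=5$, LFR could not be run. What is needed is the relative efficiency and its dependence on $p$.

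Several particular forests are understood at this level. The connection between forests and kernels is developed in [8], [9]. Averaging shifted grids produces a product of triangular kernels [10]. The closest result to ours is that of Cattaneo, Klusowski and Underwood [11], who found the exact bias and variance constants of the Euclidean Mondrian forest. Lower bounds in terms of leaf size for nonadaptive axis-parallel forests appear in [12], [13]. We are not aware of earlier work that optimizes efficiency over random partitions of $\mathbb R^p$. This paper has two objectives:

(1) To compare forests with LFR in general metric spaces. For a uniform design and under the regularity conditions of Section III, we show that the comparison is governed by one number $\mathcal I(\Pi)$ attached to the stationary partition $\Pi$. No tangent space or limit law for the Fréchet mean is needed.

(2) To find how small $\mathcal I(\Pi)$ can be. We determine its infimum up to a polynomial factor in $p$, and find that it grows like $(32/27)^{p/2}$. We solve the problem exactly for axis-parallel boxes, and show that every STIT forest is exponentially less efficient than a forest of shifted grids.

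The general lower bound is an ensemble analogue of the sphere bound in quantization [14]. A forest averages overlapping cells, so the rearrangement argument for a single partition does not apply. We prove instead that the ball minimizes additive energy among radially decreasing laws of given variance. The matching construction uses the known fact that the ball maximizes additive energy among sets of given volume [15].

Section II defines the estimators. Section III establishes the comparison with LFR, and Section IV gives the lower bounds and the construction. Section V evaluates the constants, and Section VI discusses the scope of the results. Proofs are collected in the Appendices.

Some notation: $|A|$ is the volume of $A\subset\mathbb R^p$, and $\beta_A$ is the uniform density on $A$. The difference of two independent uniform points of $A$ has density $T_A(u)=|A\cap(A-u)|/|A|^2$. The unit ball is $\mathbb B$, with volume $V_p$. The letter $c$ denotes positive constants that may change from line to line.

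## II. Motivation and Method

### A. Fréchet regression

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X\sim U([0,1]^p)$ and $Y$ lies in a metric space $(\Omega,d)$. Write $P_z$ for the law of $Y$ given $X=z$. The target $m_\oplus(x)$ minimizes
$$F_x(\omega)=\int d^2(y,\omega)\,P_x(\mathrm dy),$$
and $F_x(\omega)-F_x(m_\oplus(x))$ is the excess prediction risk of $\omega$. Both estimators below are measurable minimizers of
$$\omega\mapsto\sum_i w_i\,d^2(Y_i,\omega).\tag{1}$$
They take an arbitrary value when their weights are undefined.

### B. Fréchet forests

Given $M$ partitions of $[0,1]^p$, let $L_j$ be the cell of the $j$th partition that contains $x$, and let $N_j$ be the number of observations in it. Following [4], [5], put
$$\alpha_i(x)=\frac1M\sum_{j=1}^M\frac{\mathbb 1\{X_i\in L_j\}}{N_j},\qquad w_i=\frac{\alpha_i(x)}{\sum_k\alpha_k(x)},\tag{2}$$
where empty leaves contribute zero. The normalization does not change the minimizer of (1), which we denote by $\hat m(x)$.

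**Definition 1.** *A random partition $\Pi$ of $\mathbb R^p$ is admissible if its law is translation invariant and the cell $Z$ containing the origin satisfies $\mathbb E\operatorname{diam}(Z)^4<\infty$ and $\mathbb E|Z|^{-1}<\infty$. It is a tree partition if its restriction to any cube arises from finitely many successive hyperplane splits.*

The $\Pi$-forest with scale $\lambda$ uses $M$ independent copies of $\lambda^{-1}\Pi$, independent of the data and restricted to $[0,1]^p$. Mondrian and STIT forests with lifetime $\lambda$ have this form.

The kernel of $\Pi$ is $K=\mathbb E\beta_Z$. For nonnegative $f$, stationarity and Fubini's theorem give $\mathbb Ef(Z)=\mathbb E\int f(Z-y)\beta_Z(y)\,\mathrm dy$. Hence
$$K=\mathbb E\,T_Z.\tag{3}$$
In particular, $K$ is a bounded symmetric probability density. For a symmetric density $K$, define
$$\Sigma(K)=\int uu^\top K(u)\,\mathrm du,\qquad v(K)=\sqrt{\det\Sigma(K)}\int K^2 .$$
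The functional $v$ is invariant under invertible linear maps.

### C. Local linear Fréchet regression

For a kernel $K'$, LFR uses the weights
$$w_i=K'(\lambda(X_i-x))\{a+b^\top\lambda(X_i-x)\},$$
where $a$ and $b$ are determined by $\sum_iw_i=1$ and $\sum_iw_i(X_i-x)=0$. We take $K'$ to be an Epanechnikov kernel, that is, a linear image of the density proportional to $(1-\|u\|^2)_+$. These kernels minimize $v$ among densities (see [16]), with value
$$v_{\mathsf E}=\frac{2(p+2)}{V_p\,(p+4)^{1+p/2}}.$$

**Definition 2.** *The inflation factor of an admissible partition with kernel $K$ is $\mathcal I(\Pi)=v(K)/v_{\mathsf E}$.*

## III. Efficiency Analysis

Fix $x\in(0,1)^p$. We use the following assumptions.

(A1) $\Omega$ is compact and doubling: every ball is covered by a bounded number of balls of half its radius.

(A2) $F_x(\omega)-F_x(m_\oplus(x))\ge c\,d^2(\omega,m_\oplus(x))$ for all $\omega\in\Omega$.

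(A3) The map $z\mapsto P_z$ has a second-order Taylor expansion at $x$ in total variation. Its second derivatives $\partial_{jk}P_x$ are absolutely continuous with respect to $P_x$.

Assumption (A1) plays the role of the entropy condition (B2) of [5], and (A2) is their variance inequality (B1) at one point. Both hold for closed balls in hyperbolic space, in phylogenetic tree space, and in the affine-invariant space of positive-definite matrices. Assumption (A3) holds when the conditional density is positive at $x$ and is twice continuously differentiable in $z$ as an $L^1$-valued function.

The next theorem explains the name of $\mathcal I(\Pi)$.

**Theorem 1.** *Assume (A1)–(A3), and let $\Pi$ be admissible with kernel $K$. Let $\hat m$ be the $\Pi$-forest based on $n$ observations, with $\lambda=\ell n^{1/(p+4)}$ for a fixed $\ell>0$ and $M/\lambda^2\to\infty$. Let $\tilde m$ be LFR based on $\lfloor n/\mathcal I(\Pi)\rfloor$ observations, with the same $\lambda$ and with $\Sigma(K')=\Sigma(K)$.*

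*Both estimators are within $O_p(n^{-2/(p+4)})$ of $m_\oplus(x)$, and they can be coupled so that*
$$F_x(\hat m(x))-F_x(\tilde m(x))=o_p\big(n^{-4/(p+4)}\big).$$
*If $\Omega$ is also a Hadamard space, then under this coupling*
$$d(\hat m(x),\tilde m(x))=o_p\big(n^{-2/(p+4)}\big).$$

Thus LFR reproduces the first-order performance of the forest from a fraction $1/\mathcal I(\Pi)$ of the data, for every model covered by the assumptions and every $\ell$. For Euclidean responses this is a familiar comparison of bias and variance. In a metric space the estimators need not have a limit law, so the proof couples their objective functions.

## IV. Limits on the Efficiency of Forests

### A. Arbitrary partitions

Balls do not tile space, but their kernel $T_{\mathbb B}$ is the correct benchmark. Put
$$a_p=V_p\int T_{\mathbb B}^2,\qquad b_p=\frac{v(T_{\mathbb B})}{v_{\mathsf E}}=\frac{a_p}{4}\left(\frac{2(p+4)}{p+2}\right)^{1+p/2}.\tag{4}$$

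**Theorem 2.** *Let $p\ge1$.*

*(i) Every admissible partition with convex cells satisfies $\mathcal I(\Pi)\ge b_p$. Without convexity, $\mathcal I(\Pi)\ge b_p/2$.*

*(ii) There is an admissible tree partition $\Pi^*$ with $\mathcal I(\Pi^*)\le c\,p^7b_p$, where $c$ is absolute.*

*Consequently, with the infimum taken either over all admissible partitions or over admissible tree partitions,*
$$\lim_{p\to\infty}\Big(\inf_\Pi\mathcal I(\Pi)\Big)^{1/p}=\sqrt{32/27}.$$

No choice of split directions, split positions or cell shapes removes the exponential gap. On the other hand, recursive hyperplane splitting loses at most a polynomial factor relative to arbitrary partitions.

The tree in (ii) repeatedly cuts small spherical caps from a shrinking body. Each cap needs only one hyperplane, yet it fills an inverse-polynomial fraction of its enclosing ball. Sequential carving by balls is a related device in locality-sensitive hashing [17].

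### B. Axis-parallel and tessellation forests

The partitions studied or proposed in [5] obey stronger bounds.

**Theorem 3.** *Let $\Pi$ be admissible with kernel $K$.*

*(i) If its cells are axis-parallel boxes, then*
$$v(K)\ge(2/27)^{p/2},$$
*with equality for the uniformly shifted cubic grid.*

*(ii) If $\Pi$ is a STIT or Poisson hyperplane tessellation, with any nondegenerate directional distribution, then*
$$v(K)\ge\frac{(p+1)^{p/2}}{2^p\,p!\,V_p}.$$

*(iii) If $\Pi$ is the Mondrian process, then $v(K)=\{4(1-\log2)/3\}^p$.*

*After division by $v_{\mathsf E}$, the $p$th roots of these three quantities converge respectively to*
$$\sqrt{4\pi e/27},\qquad e/2,\qquad \tfrac43(1-\log2)\sqrt{2\pi e}.$$

The constant in (iii) is due to [11] and is included for comparison. Parts (i) and (ii) show that, for large $p$, every oblique STIT forest is exponentially less efficient than a forest of shifted axis-parallel grids.

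### C. Partitions adapted to the model

Stationarity excludes partitions that are tailored to the regression function. For a scalar response, such partitions can follow its level sets. An object-valued regression function may vary in every direction at once, and then this option disappears.

**Example 1.** *Let $\Omega$ be the closed ball of radius $\sqrt p+1$ about the origin in $\mathbb C^p$, and let*
$$Y=m_\oplus(X)+\xi,\qquad m_\oplus(x)=(e^{ix_1},\dots,e^{ix_p}).$$
*The noise $\xi$ is independent of $X$, is centered, and has a smooth density supported in the unit ball. Write $\sigma^2=\mathbb E\|\xi\|^2$.*

This ball embeds isometrically as a convex subset of $L^2([0,1])$ and of $\mathcal W_2(\mathbb R)$. It also embeds in log-Euclidean matrix spaces and Aitchison simplices of sufficient dimension. The example therefore occurs in each of the four types of response space used in the examples of [5].

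Fix $\varepsilon\in(0,1/2)$ and $B_\varepsilon=[\varepsilon,1-\varepsilon]^p$. The risk of an estimator $\hat m$ will mean $\mathbb E\{d^2(\hat m(X),m_\oplus(X))\mid X\in B_\varepsilon\}$. Define
$$R^*(t)=\min_{s>0}\left\{\frac{ps^2}{4}+\frac{\sigma^2v_{\mathsf E}}{t\,s^{p/2}}\right\},$$
which is a constant multiple of $t^{-4/(p+4)}$.

**Theorem 4.** *In Example 1, let $p$ be fixed and $n\to\infty$.*

*(i) Suitably tuned LFR has risk at most $(1+o(1))R^*(n)$.*

*(ii) For each $n$, take any finite number of partitions of $[0,1]^p$ into finitely many convex cells. Their joint law is arbitrary, but they are jointly independent of the training sample. Suppose that the expected proportion of empty leaves at a uniform test point of $B_\varepsilon$ tends to zero. Then the forest (2) has risk at least $(1-o(1))R^*(n/b_p)$.*

*(iii) A suitably tuned forest built from a linear image of $\Pi^*$ has risk at most $(1+o(1))R^*(n/(cp^7b_p))$.*

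Part (ii) allows dependent trees, cell sizes that vary with location, and splits learned from an independent sample of any size.

## V. Numerical Values

Table I evaluates the formulas above and involves no simulation.

TABLE I
INFLATION FACTORS RELATIVE TO LFR (ROUNDED).

| Partition | $p=2$ | $p=5$ | $p=10$ | Limit of $p$th root |
|---|---|---|---|---|
| Any convex cells (lower bound) | 1.03 | 1.14 | 1.45 | 1.089 |
| Shifted grid (exact) | 1.05 | 1.23 | 1.78 | 1.125 |
| Any STIT (lower bound) | 1.69 | 3.59 | 13.6 | 1.359 |
| Mondrian (exact) | 2.37 | 9.43 | 105 | 1.691 |

The unavoidable loss is small in these dimensions, so most of the Mondrian loss can be removed. At $p=10$, replacing the Mondrian process by a shifted grid is asymptotically worth about a 59-fold increase in sample size.

## VI. Discussion

We have determined the exponential order of the best efficiency available to a forest with a stationary partition, and the exact optimum for axis-parallel boxes. Under (A1)–(A3) and a uniform design, these answers do not depend on the response space.

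The comparisons concern interior points and let $n\to\infty$ before $p$ grows. The exponential gap is a gap in sample size. Since the rate flattens with the dimension, the corresponding ratio of optimized Euclidean asymptotic risks, $\mathcal I^{4/(p+4)}$, stays bounded for both $\Pi^*$ and the Mondrian process. It tends to about $1.40$ for the former and $8.17$ for the latter.

Partitions built from the same observations that are averaged are not covered. Bagged nearest neighbors, which are of this kind, are known to approach the efficiency of optimal nonnegative weights in high dimensions [18]. The tree $\Pi^*$ is very unbalanced, and we do not propose it as a practical algorithm. We have not determined the polynomial factor in Theorem 2 or the best base for STIT forests, which lies between $1.359$ and $1.691$.

## Appendix A: Proof of Theorem 1

Constants in this appendix may depend on the model, $x$, $\ell$ and $\Pi$. Put
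$$r=\lambda^{-2},\quad N=n\lambda^{-p},\quad U_i=\lambda(X_i-x),\quad\Sigma=\Sigma(K),\quad\kappa=\ell^{p+4}\int K^2.$$
Then $N^{-1}\int K^2=\kappa r^2$.

**Lemma 1.** *For either estimator, the weights are nonnegative and sum to one with probability tending to one. Moreover, $\sum_iw_i\|U_i\|^3=O_p(1)$ and, in probability,*
$$\lambda\sum_iw_iU_i\to0,\quad\sum_iw_iU_iU_i^\top\to\Sigma,\quad r^{-2}\sum_iw_i^2\to\kappa,\quad r^{-1}\max_iw_i\to0.$$

*Proof.* For LFR, let $N'=\lfloor n/\mathcal I\rfloor\lambda^{-p}$. The kernel $K'$ is bounded, symmetric and compactly supported. The law of large numbers therefore gives $w_i=(1+o_p(1))K'(U_i)/N'$ uniformly in $i$. The claims follow because $\sum_iw_iU_i=0$, $\Sigma(K')=\Sigma$ and $\int K'^2=\mathcal I^{-1}\int K^2$.

For the forest, the rescaled cells at $x$ are independent copies $Z_j$ of $Z$. Write $D=\operatorname{diam}Z$ and $\alpha_i^{(j)}=\mathbb 1\{U_i\in Z_j\}/N_j$. Call $Z_j$ interior if it lies in $\lambda([0,1]^p-x)$. This fails with probability at most $\mathbb P(D>c\lambda)=O(r^2)$.

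Given an interior $Z_j$, the count $N_j$ is binomial with mean $N|Z_j|$, so
$$\mathbb E\left[\frac{\mathbb 1\{N_j>0\}}{N_j}\,\middle|\,Z_j\right]\le\frac{2}{N|Z_j|}.\tag{5}$$
Also $\mathbb Ee^{-N|Z|}\le N^{-1}\mathbb E|Z|^{-1}$. The event $E_j$ that $Z_j$ is not interior or contains no observation thus has probability $O(r^2)$. In particular $\sum_i\alpha_i\to1$ in probability, and it suffices to treat the $\alpha_i$.

Let $\phi$ be a monomial of degree $k\in\{1,2\}$. Given an interior $Z_j$ and $N_j$, the points in $Z_j$ are independent and uniform. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big|\sum_i\alpha^{(j)}_i\phi(U_i)-\int\phi\beta_{Z_j}\Big|\le\mathbb E\Big[D^k\sqrt{\tfrac{2}{N|Z|}}\Big]+2\{\mathbb ED^{2k}\,\mathbb P(E_j)\}^{1/2}=O(r).$$
The average over $j$ of $\int\phi\beta_{Z_j}$ differs from $\int\phi K$ by $O_p(M^{-1/2})=o_p(\lambda^{-1})$. Since $K$ is symmetric, the first two limits follow. The third-moment bound follows from $\mathbb ED^3<\infty$.

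For an interior cell, the Euclidean norm of $\big(\alpha_i^{(j)}-\beta_{Z_j}(U_i)/N\big)_{i\le n}$ equals
$$\frac{\mathbb 1\{N_j>0\}}{\sqrt{N_j}}\left|1-\frac{N_j}{N|Z_j|}\right|.$$
By (5) and Cauchy–Schwarz, its conditional mean is at most $\sqrt2/(N|Z_j|)$. For other cells, the conditional mean of this norm is at most $1+(N|Z_j|)^{-1/2}$. Its unconditional mean is therefore $o(N^{-1/2})$.

Furthermore, $K_M=M^{-1}\sum_j\beta_{Z_j}$ satisfies $\mathbb E\int(K_M-K)^2\le M^{-1}\mathbb E|Z|^{-1}$. The triangle inequality now yields
$$N\sum_i\{\alpha_i-K(U_i)/N\}^2\to0$$
in probability. Since $K$ is bounded, $N^{-1}\sum_iK(U_i)^2\to\int K^2$ in probability. This proves the last two limits. □

*Proof of Theorem 1.* Write $m=m_\oplus(x)$, $F=F_x$ and $P=P_x$. Define
$$g_\omega(y)=\frac{d^2(y,\omega)-d^2(y,m)-F(\omega)+F(m)}{r},\qquad Q(\omega)=\frac{F(\omega)-F(m)}{r^2}.$$
Then $Pg_\omega=0$ and $\|g_\omega-g_{\omega'}\|_\infty\le c\,d(\omega,\omega')/r$. Each estimator minimizes $Q+S$, where $S(\omega)=r^{-1}\sum_iw_ig_\omega(Y_i)$ is formed from its own weights and sample.

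**Bias.** For every $\delta>0$, the Taylor remainder in (A3) is at most $\delta\|z-x\|^2+c_\delta\|z-x\|^3$ on the cube. Lemma 1 gives
$$r^{-1}\Big(\sum_iw_iP_{X_i}-P\Big)\to\eta:=\frac12\sum_{j,k}\Sigma_{jk}\,\partial_{jk}P_x\tag{6}$$
in total variation, in probability.

**Variance and peeling.** Condition on the design and the partitions, and let $S_1$ be $S$ minus its conditional mean. On an event of probability tending to one, Hoeffding's inequality shows that $S_1$ has sub-Gaussian increments in the metric $c\,d/r$.

Let $\mathcal B_A=\{\omega:d(\omega,m)\le Ar\}$. By (A1), its $\delta r$-covering number is at most $(cA/\delta)^c$ for $\delta\le A$. Dudley's inequality [19] bounds the conditional mean of $\sup_{\mathcal B_A}|S_1|$ by $cA$. For $\delta\le1$, it bounds the mean modulus of continuity on $\mathcal B_A$ at distance $\delta r$ by $c_A\delta\sqrt{\log(2/\delta)}$.

By (6), $|S-S_1|\le c\,d(\cdot,m)/r$ with probability tending to one. By (A2), $Q\ge c\,d^2(\cdot,m)/r^2$. Apply Markov's inequality on the shells $\mathcal B_{2^{k+1}A}\setminus\mathcal B_{2^kA}$ and sum over $k$. Each estimator then lies in $\mathcal B_A$ with probability at least $1-c/A-o(1)$.

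**Coupling.** Let $G$ be the centered Gaussian process on $L^2(P)$ with covariance $\kappa\langle g,g'\rangle$. For $\delta>0$, with probability tending to one,
$$r^{-2}\sum_iw_i^2\mathbb 1\{\|X_i-x\|>\delta\}\le\delta^{-2}\big(r^{-1}\max_iw_i\big)\sum_iw_i\|U_i\|^2=o_p(1).$$
Hence the conditional covariances of $S_1$ on $\mathcal B_A$ differ uniformly by $o_p(1)$ from those of $G(g_\omega)$. The summands of $S_1$ are uniformly $o_p(1)$ there.

A $\delta r$-net of $\mathcal B_A$ can be chosen with cardinality bounded in $n$. Apply Lindeberg's theorem along subsequences on which the covariance matrices converge. It follows that the Prokhorov distance between the two processes on the net tends to zero. The process $G(g_\omega)$ satisfies the same continuity bound as $S_1$. Strassen's coupling theorem, with $\delta\to0$ and $A\to\infty$ slowly enough, gives a coupling under which
$$\sup_{\omega\in\mathcal B_A}|S(\omega)-\eta g_\omega-G(g_\omega)|=o_p(1)\quad\text{for each fixed }A.\tag{7}$$

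Both estimators have the same $\eta$ and $\kappa$, so we may glue their couplings along the Gaussian process. From now on fix $A$ and work on the event that both estimators lie in $\mathcal B_A$. We let $A\to\infty$ at the end.

**Hadamard spaces.** By (7), $\tilde m$ minimizes the forest's objective $Q+S$ up to $o_p(1)$. The variance inequality [20, Proposition 4.4], applied to the forest's weighted empirical measure, gives $d^2(\hat m,\tilde m)/r^2=o_p(1)$.

**General spaces.** We use a quantitative form of the uniqueness of Gaussian minimizers; compare [21, Lemma 2.6]. Let
$$\Gamma(\omega)=Q(\omega)+\eta g_\omega+G(g_\omega),$$
and let $\mathcal M_\epsilon$ be its set of $\epsilon$-minimizers in $\mathcal B_A$. For a unit vector $u\in L^2(P)$, put $\varphi(t)=\min_{\mathcal B_A}\{\Gamma(\omega)+t\langle g_\omega,u\rangle\}$. For $\omega,\omega'\in\mathcal M_\epsilon$ and $t>0$,
$$t\langle g_\omega-g_{\omega'},u\rangle\le2\epsilon+2\varphi(0)-\varphi(t)-\varphi(-t).$$
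Given $G$ on $u^\perp$, the quantity $\varphi(t)$ is a $cA$-Lipschitz function of $G(u)+t$. Gaussian convolution therefore gives $|(\mathbb E\varphi)''|\le c_A$. Taking $t=\sqrt\epsilon$, we obtain
$$\mathbb E\sup_{\omega,\omega'\in\mathcal M_\epsilon}\langle g_\omega-g_{\omega'},u\rangle\le c_A\sqrt\epsilon.\tag{8}$$

Choose a $\delta$-net of $\{g_\omega:\omega\in\mathcal B_A\}$ in $L^2(P)$, of cardinality bounded in $n$. Let $u$ range over the normalized differences of its points. Then
$$\|g_\omega-g_{\omega'}\|_{L^2(P)}\le4\delta+\max_u\langle g_\omega-g_{\omega'},u\rangle,$$
where an empty maximum is zero. By (7), both estimators are $o_p(1)$-minimizers of $\Gamma$ in $\mathcal B_A$. Thus (8) implies $\|g_{\hat m}-g_{\tilde m}\|_{L^2(P)}=o_p(1)$.

Dudley's inequality in $L^2(P)$ now gives $G(g_{\hat m})-G(g_{\tilde m})=o_p(1)$. Since $\eta\ll P$ and the functions are uniformly bounded, also $\eta(g_{\hat m}-g_{\tilde m})=o_p(1)$. Finally $\Gamma(\hat m)-\Gamma(\tilde m)=o_p(1)$, so $Q(\hat m)-Q(\tilde m)=o_p(1)$. □

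## Appendix B: Proof of Theorem 2

Write $\beta=\beta_{\mathbb B}$ and let $U$ have density $\beta$. A hat denotes a characteristic function.

### A. Two lemmas on the ball

**Lemma 2.** *$(\beta*\beta*\beta)(y)=H(\|y\|^2)$ for a convex nonincreasing function $H$.*

*Proof.* Let $\psi_\nu(\|\cdot\|)$ be the density of the sum of three independent uniform unit vectors in $\mathbb R^{2\nu+2}$. The first $p$ coordinates of a uniform unit vector in $\mathbb R^{p+2}$ have density $\beta$. With $\nu=p/2$, it follows that
$$H(s)=\pi\int_s^\infty\psi_\nu(\sqrt t)\,\mathrm dt.$$
It suffices to show that $\psi_\nu$ is nonincreasing for $\nu\ge1/2$. This function is continuous on $(0,\infty)$ [22, Corollary 2.5].

The sum of two unit vectors has density proportional to $\|y\|^{-1}(4-\|y\|^2)^{\nu-1/2}\mathbb 1\{\|y\|<2\}$, which is radially nonincreasing. For unit vectors $e$ and $\theta$, the distance $\|te-\theta\|$ increases with $t\ge1$. Averaging over $\theta$ shows that $\psi_\nu$ is nonincreasing on $[1,\infty)$.

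On $(0,1)$ we use the formula of Borwein, Straub and Vignat [22, Section 4]. With a constant $c_\nu>0$, it states that
$$\psi_\nu(t)=c_\nu\frac{(9-t^2)^{2\nu}}{3+t^2}\,\Phi_\nu(w(t^2)),$$
where
$$\Phi_\nu={}_2F_1\big(\tfrac13,\tfrac23;1+\nu;\cdot\big),\qquad w(s)=\frac{s(9-s)^2}{(3+s)^3}.$$
The function $\psi_{1/2}$ is constant on $(0,1)$ [22, Example 2.12]. Dividing by it, we find that $\psi_\nu(t)$ is proportional there to
$$(9-t^2)^{2\nu-1}\,\frac{\Phi_\nu(w(t^2))}{\Phi_{1/2}(w(t^2))}.$$
Both power series have positive coefficients. The ratio of their $k$th coefficients is $(3/2)_k/(1+\nu)_k$, which is nonincreasing in $k$. Hence $\Phi_\nu/\Phi_{1/2}$ is nonincreasing on $[0,1)$. Also $w(1)=1$ and $w'(s)=27(1-s)(9-s)/(3+s)^4>0$ on $(0,1)$. Both displayed factors are therefore nonincreasing in $t$. □

**Lemma 3.** *Let $\mu$ be the law of $RU$, where $R\ge0$ is independent of $U$ and $0<\mathbb ER^2<\infty$. Then*
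$$\int|\hat\mu|^4\ge(\mathbb ER^2)^{-p/2}\int\hat\beta^4.$$

*Proof.* By scaling, assume $\mathbb ER^2=1$. The function $\hat\beta^3$ is integrable. Fourier inversion, Lemma 2 and Jensen's inequality give
$$(2\pi)^{-p}\int\hat\mu\hat\beta^3=\mathbb EH(R^2\|U\|^2)\ge\mathbb EH(\|U\|^2)=(2\pi)^{-p}\int\hat\beta^4.$$
Hölder's inequality bounds $\int\hat\mu\hat\beta^3$ by $\|\hat\mu\|_4\|\hat\beta\|_4^3$, and the claim follows. □

### B. The lower bound

By (3), part (i) is a consequence of the following lemma, which does not require stationarity.

**Lemma 4.** *Let $Z$ be a random bounded set of positive volume with $\mathbb E\operatorname{diam}(Z)^2<\infty$, and let $K=\mathbb ET_Z$. Then $v(K)\ge v(T_{\mathbb B})/2$. If $Z$ is convex, then $v(K)\ge v(T_{\mathbb B})$.*

*Proof.* Translate $Z$ so that its centroid is the origin. This leaves $K$ unchanged. Apply a deterministic linear map so that
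$$\Sigma(K)=\Sigma(T_{\mathbb B})=\frac{2}{p+2}I.$$
Given $Z$, let $W$ be uniform on $Z$. Its second moment matrix is $\Sigma(K)/2$, so $\mathbb E\|W\|^2=p/(p+2)=\mathbb E\|U\|^2$.

Let $\mu$ be the law of $OW$, where $O$ is an independent uniform orthogonal matrix. Jensen's inequality gives $\hat K=\mathbb E|\hat\beta_Z|^2\ge|\mathbb E\hat\beta_Z|^2$. Averaging over rotations cannot increase an $L^4$ norm. By Plancherel's theorem,
$$(2\pi)^p\int K^2\ge\int|\mathbb E\hat\beta_Z|^4\ge\int|\hat\mu|^4.\tag{9}$$

If $Z$ is convex, it contains the origin, so the density of $W$ is nonincreasing along rays. Then $\mu$ has a radially nonincreasing density and is a mixture of uniform laws on centered balls. It is thus the law of $RU$ with $\mathbb ER^2=1$. Lemma 3 and (9) give $\int K^2\ge\int T_{\mathbb B}^2$.

In general, let $V$ be an independent uniform variable on $[0,1]$. The law $\mu'$ of $V^{1/p}OW$ is that of $\|W\|U$, with $U$ independent of $W$. Minkowski's inequality gives
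$$\|\hat\mu'\|_4\le\mathbb EV^{-1/4}\,\|\hat\mu\|_4=\tfrac43\|\hat\mu\|_4.$$
Applying Lemma 3 to $\mu'$ yields
$$\int K^2\ge(3/4)^4(1+2/p)^{p/2}\int T_{\mathbb B}^2.$$
The coefficient is at least $81\sqrt3/256>1/2$. □

### C. The construction

For $p\le3$, the shifted grid satisfies (ii) once $c$ is large enough. Assume $p\ge4$. We use two published results.

- For every acute angle $\theta$, the sphere $\mathbb S^{p-1}$ has a covering by caps of angular radius $\theta$ in which no point is covered more than $400p\log p$ times [23].
- Balls maximize additive energy among compact sets of given volume [15]. Equivalently, $\int T_C^2\le a_p/|C|$.

**Splitting a cube.** Put $\rho=1/p$ and $R_k^2=p/4-k\rho^2/p$. Begin with $D_0=[-1/2,1/2]^p\subset R_0\mathbb B$. Suppose that the remaining polytope $D_k$ lies in $R_k\mathbb B$. If $R_k\le\rho$, declare it a leaf and stop.

Otherwise set $h=(R_k^2-\rho^2)^{1/2}$ and define an acute angle by $\cos\theta=h/R_{k+1}$. Take a covering as above. For each cap center $u$ in turn, split off the part of the remaining polytope where $\langle y,u\rangle>h$, and declare it a leaf if it is nonempty.

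A point with $\|y\|>R_{k+1}$ satisfies $\langle y,u\rangle>h$ for some center $u$. Hence the remainder $D_{k+1}$ lies in $R_{k+1}\mathbb B$. The procedure stops after at most $p^4/4$ stages.

Every leaf lies in a ball of radius $\rho$. Indeed, if $\|y\|\le R_k$ and $\langle y,u\rangle\ge h$, then
$$\|y-hu\|^2\le R_k^2-h^2=\rho^2.\tag{10}$$

**Counting leaves.** Suppose that $u$ produces a leaf at stage $k$. By (10), the corresponding cap on the sphere of radius $R_{k+1}$ is within distance $2\rho$ of $D_0$. It therefore lies in the cube $D^+=(1+4\rho)D_0$, whose volume is at most $e^4$. Since $D^+$ is star-shaped about the origin, the proportion of that sphere inside $D^+$ is at most $e^4/(V_pR_{k+1}^p)$.

Projecting a cap onto its base shows that its proportion of the sphere is at least
$$\frac{V_{p-1}\sin^{p-1}\theta}{pV_p}\ge\frac{\sin^p\theta}{2p}\ge\frac{\rho^p}{4pR_{k+1}^p}.$$
Here we used $V_p\le2V_{p-1}$ and $R_{k+1}\sin\theta=\rho\sqrt{1-1/p}$. By the multiplicity bound, one stage creates at most $cp^2\log p/(V_p\rho^p)$ leaves. The total number $L$ of leaves thus satisfies
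$$L\le\frac{cp^7}{V_p\rho^p}.\tag{11}$$

**The kernel.** Repeat this partition in every integer translate of $D_0$, and shift the result by a uniform point of $D_0$. This defines an admissible tree partition $\Pi^*$. By (3), its kernel is $K=\sum_C|C|\,T_C$, where $C$ ranges over the $L$ leaves. The triangle and Cauchy–Schwarz inequalities give
$$\|K\|_2\le\sqrt{a_p}\sum_C|C|^{1/2}\le\sqrt{a_pL}.$$
Each leaf lies in a ball of radius $\rho$, so $\operatorname{tr}\Sigma(K)\le2\rho^2$. Hence $\det\Sigma(K)\le(2\rho^2/p)^p$. By (11),
$$v(K)\le cp^7\frac{a_p}{V_p}\Big(\frac2p\Big)^{p/2}=cp^7\Big(1+\frac2p\Big)^{p/2}v(T_{\mathbb B}),$$
which proves (ii).

**The base.** The formula for the intersection of two balls gives
$$a_p=p\int_0^2\left\{\frac{2V_{p-1}}{V_p}\int_{t/2}^1(1-s^2)^{(p-1)/2}\,\mathrm ds\right\}^2t^{p-1}\,\mathrm dt.$$
By Laplace's method, $a_p^{1/p}\to\max_{0\le t\le2}t(1-t^2/4)=4/(3\sqrt3)$, as recorded in [15]. Then (4) gives $b_p^{1/p}\to\sqrt{32/27}$. □

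## Appendix C: Proof of Theorem 3

*Proof.* **Boxes.** Let $L_1,\dots,L_p$ be the side lengths of $Z$, and put $\tau_l(t)=l^{-1}(1-|t|/l)_+$. By (3),
$$K(u)=\mathbb E\prod_j\tau_{L_j}(u_j),\qquad\Sigma(K)=\operatorname{diag}(\mathbb EL_j^2/6).$$
Rescale the axes so that $\mathbb EL_j^2=1$ for every $j$. The unit grid has kernel $K_1(u)=\prod_j\tau_1(u_j)$, with the same covariance and with $\int K_1^2=(2/3)^p$.

The function $k(l)=\int\tau_1\tau_l$ equals $1-l/3$ for $l\le1$ and $(3l-1)/(3l^2)$ for $l\ge1$. On these two ranges, the derivative of $\log k(l)+l^2/4$ is respectively
$$-\frac{(1-l)(2-l)}{2(3-l)}\le0\qquad\text{and}\qquad\frac{(l-1)(3l^2+2l-4)}{2l(3l-1)}\ge0.$$
Thus $k(l)\ge\frac23e^{-(l^2-1)/4}$. Jensen's inequality gives
$$\int KK_1=\mathbb E\prod_jk(L_j)\ge\Big(\frac23\Big)^p\,\mathbb Ee^{-\sum_j(L_j^2-1)/4}\ge\int K_1^2.$$
By Cauchy–Schwarz, $\int K^2\ge\int K_1^2$. Since $v(K_1)=(2/27)^{p/2}$, this proves (i).

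**Tessellations.** The zero cell of a STIT tessellation has the same law as that of the corresponding Poisson hyperplane tessellation; see [7]. We may therefore write
$$Z=\{y:\langle y,\theta_i\rangle\le t_i\text{ for all }i\},$$
where $(\theta_i,t_i)$ is a Poisson process on $\mathbb S^{p-1}\times(0,\infty)$ with intensity $\phi(\mathrm d\theta)\,\mathrm dt$.

Fix $u$ and $s\ge0$. The event $su\in Z$ says that the process has no point with $t<s\langle u,\theta\rangle_+$. Given this event, the process is distributed as the image of the original one under $t\mapsto t+s\langle u,\theta\rangle_+$. Consequently,
$$K(su)=\exp\Big(-s\int\langle u,\theta\rangle_+\,\phi(\mathrm d\theta)\Big)\,\mathbb E|Z_s|^{-1},$$
where
$$Z_s=\{y:\langle y,\theta_i\rangle\le t_i+s\langle u,\theta_i\rangle_+\text{ for all }i\}.$$
The set $\{(y,s):s\ge0,\ y\in Z_s\}$ is convex. By the Brunn–Minkowski inequality, $|Z_s|^{-1}$ is log-convex in $s$. Mixtures preserve log-convexity, so $K$ is log-convex along every ray.

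Let $K_0(u)=e^{-\|u\|}/(p!V_p)$. It has covariance $(p+1)I$, and $v(K_0)$ is the bound claimed in (ii). Apply a linear map so that $K$ has this covariance, and let $\bar K$ be its average over rotations. Then $\int\bar K^2\le\int K^2$, and $\log(\bar K/K_0)$ is convex in $\|u\|$. Moreover, $\bar K-K_0$ integrates to zero against $1$ and $\|u\|^2$.

Unless $\bar K=K_0$ almost everywhere, the radii at which $\bar K<K_0$ form an interval with endpoints $s_1<s_2$. We have $s_2<\infty$, since otherwise $\int(\bar K-K_0)(s_1^2-\|u\|^2)>0$.

Let $q$ be the affine function of $\|u\|^2$ that agrees with $K_0$ at radii $s_1$ and $s_2$. Because $t\mapsto e^{-\sqrt t}$ is convex, $K_0-q$ is nonpositive between these radii and nonnegative elsewhere. Hence
$$\int(\bar K-K_0)K_0=\int(\bar K-K_0)(K_0-q)\ge0.$$
Cauchy–Schwarz gives $\int\bar K^2\ge\int K_0^2$, which proves (ii).

**The Mondrian process.** Here the $L_j$ are independent $\mathrm{Gamma}(2,1)$ variables [6], so $\Sigma(K)=I$. For $a\le b$, we have $\int\tau_a\tau_b=(3b-a)/(3b^2)$. The sum $S$ of two such variables satisfies $\mathbb ES^{-1}=1/3$. Their maximum divided by $S$ is independent of $S$ and has density $12t(1-t)$ on $[1/2,1]$. Therefore
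$$\Big(\int K^2\Big)^{1/p}=\frac13\int_{1/2}^1\frac{4t-1}{3t^2}\,12t(1-t)\,\mathrm dt=\frac43(1-\log2).$$
The three limits follow from Stirling's formula, which gives $v_{\mathsf E}^{1/p}\to(2\pi e)^{-1/2}$. □

## Appendix D: Proof of Theorem 4

*Proof.* For weights that sum to one, the conditional mean squared error of $\sum_iw_iY_i$ at $x$ is
$$\Big\|\sum_iw_im_\oplus(X_i)-m_\oplus(x)\Big\|^2+\sigma^2\sum_iw_i^2.\tag{12}$$
The minimizer of (1) is the projection of this sum onto $\Omega$. It equals the sum when the weights are nonnegative, and its error is never larger.

**Lower bound.** Put $\chi(u)=\sum_j(1-\cos u_j)$. Project the bias in (12) onto the unit vector $m_\oplus(x)/\sqrt p$, and use $w_i\ge\alpha_i(x)$. The conditional risk of the forest is then at least
$$\frac1p\Big\{\sum_i\alpha_i(x)\chi(X_i-x)\Big\}^2+\sigma^2\sum_i\alpha_i(x)^2.\tag{13}$$
This also holds when all leaves are empty, since (13) is then zero.

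Let $k(x,z)=n\,\mathbb E\{\alpha_1(x)\mid X_1=z\}$. The partitions $\Pi_j$ are independent of the sample, so a binomial calculation gives
$$k(x,z)=\mathbb E\,\frac1M\sum_{j=1}^M\sum_{C\in\Pi_j}\frac{1-(1-|C|)^n}{|C|}\,\mathbb 1_C(x)\mathbb 1_C(z).\tag{14}$$
Integrals below run over $x\in B_\varepsilon$ and $z\in[0,1]^p$. By (13) and Jensen's inequality, the risk $R_n$ satisfies
$$R_n\ge\frac{J^2}{p}+\frac{\sigma^2}{n|B_\varepsilon|}\iint k^2,\qquad J=\frac1{|B_\varepsilon|}\iint k(x,z)\chi(z-x).\tag{15}$$
It suffices to consider subsequences along which $R_n\to0$, and along these $J\to0$.

Divide $B_\varepsilon$ into congruent cubes of a fixed side $\delta$. Let $k_\delta$ be the restriction of $k$ to pairs in the same cube, and define
$$\bar K(u)=\frac1{|B_\varepsilon|}\int k_\delta(x,x+u)\,\mathrm dx,\qquad q=\int\bar K.$$
The measure $k/|B_\varepsilon|$ has mass tending to one, by the assumption on empty leaves. Its first marginal is dominated by the uniform law on $B_\varepsilon$. Since $\chi(u)\ge\|u\|^2/3$ on $[-1,1]^p$ and $J\to0$, the displacement $z-x$ tends to zero in this measure. It follows that $q\to1$.

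By (14), $\bar K/q$ is a mixture of kernels $T_D$, where each $D$ is the intersection of a leaf with a cube. These sets are convex. Put $s=\operatorname{tr}\Sigma(\bar K/q)/p$. Cauchy–Schwarz, Lemma 4 and the inequality $\det\Sigma\le s^p$ give
$$\frac1{|B_\varepsilon|}\iint k^2\ge\int\bar K^2\ge q^2\,b_pv_{\mathsf E}\,s^{-p/2}.$$
On the support of $\bar K$ we have $\chi(u)\ge(1-\delta^2/12)\|u\|^2/2$. Hence $J\ge q(1-\delta^2/12)ps/2$. Substitution in (15) yields
$$R_n\ge q^2(1-\delta^2/12)^2\,R^*(n/b_p).$$
Letting $n\to\infty$ and then $\delta\to0$ proves (ii).

**Upper bounds.** Consider either LFR on all $n$ observations or the $\Pi^*$-forest with $M=n$. Apply a linear map so that its kernel $K$ has covariance $I$, and take $\lambda=\ell n^{1/(p+4)}$. We use the notation of Appendix A. Lemma 1 and a Taylor expansion show that (12) equals
$$\frac{p}{4\lambda^4}+\frac{\sigma^2v(K)\lambda^p}{n}+o_p(\lambda^{-4}).\tag{16}$$

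It remains to take expectations. In both cases, nonzero weights occur only at bounded $U_i$. The cells of $\Pi^*$ have volumes bounded below. By Bernstein's inequality, outside an event of probability at most $cne^{-cN}$ we have $\sum_i|w_i|\le c$ and $\max_i|w_i|\le c/N$, and no leaf at $x$ is empty. The exceptional event is negligible because $\Omega$ is bounded.

Off this event, $\lambda^4$ times (12) is at most $c+c\|\lambda\sum_iw_iU_i\|^2$. The second term vanishes for LFR. For the forest, comparison of each leaf's sample mean with its centroid bounds the expectation of this term by $c\lambda^2(M^{-1}+N^{-1})\to0$. Thus (16) holds in expectation.

For large $n$, the law of (12) is the same at all $x\in B_\varepsilon$. Optimizing over $s=\lambda^{-2}$ gives risk at most $(1+o(1))R^*(nv_{\mathsf E}/v(K))$. This proves (i) and, with Theorem 2, (iii). □
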